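\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{On the regularization of monotone operators by a bimonotone term and a
term of rank one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hadjisavvas (2025) showed that every bimonotone operator reduces to a skew
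symmetric linear one. Bimonotone parts of a monotone operator can cause
solutions to be nonunique and trajectories to oscillate forever, and the usual
remedy is to add a positive definite matrix. We ask how far the rank of this
matrix can be lowered if a bimonotone term may be added as well, and show that
rank one is enough. Let $T$ be maximal monotone on $\R^n$ and $1\leq k<n$. For
almost every pair of a skew symmetric matrix $S$ and a $k\times n$ matrix $A$,
the inclusion $b\in(T+S+A^{\top}A)(x)$ has exactly one solution for every $b$,
and this solution attracts all trajectories of the associated flow. The
solution is a locally H\"{o}lder function of $b$ with every exponent below
$k/(2n+k)$, and the convergence is $O(t^{-\alpha})$ for every $\alpha<k/(2n)$,
uniformly for bounded data. Neither threshold can be raised, even for
subdifferentials.
\end{abstract}

\section{Introduction and preliminaries}

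Let $T:\R^n\rightrightarrows\R^n$ be a multivalued operator with domain
$\dom T$ and graph $\gph T$. It is monotone if
$\langle x^*-y^*,x-y\rangle\geq0$ whenever $(x,x^*),(y,y^*)\in\gph T$, and
bimonotone \cite{CCMP} if equality always holds. With a maximal monotone
operator $M$ and a vector $b$ one associates the inclusion $b\in M(x)$ and the
flow
\begin{equation}
x'(t)+M(x(t))\ni b. \label{flow}
\end{equation}

Bimonotonicity is an obstacle in both problems. Two solutions of the inclusion
give a bimonotone restriction of $M$. Likewise, the flow acts by isometries on
the limit set of a bounded trajectory \cite{DS}, so the velocities along a
limit trajectory come from a bimonotone restriction of $M$. Hadjisavvas
\cite{H} recently described each such restriction: after a translation, and a
reduction to the span of its domain, it is linear and skew symmetric. A
nonlinear operator may, however, have uncountably many of them, with different
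spans and different skew symmetric matrices. The Browder--Tikhonov
regularization \cite{Bro} disposes of all of them at once, by adding a positive
definite matrix.

The question of this paper is the following: How small can the rank of the
symmetric part of a monotone matrix $L$ be, if $b\in(T+L)(x)$ is to have a
unique, globally attracting solution for \emph{every} $b$? The skew symmetric
part of $L$ is bimonotone, so it has no effect on the products
$\langle x^*-y^*,x-y\rangle$. Nevertheless, for linear $T$ a generic skew
symmetric part makes rank one sufficient. This is a consequence of the Hautus
test \cite{Hau}, and is the simplest instance of hypocoercivity \cite{V}. For
nonlinear $T$ it is classical that there is at most one solution for
\emph{almost every} $b$ \cite{Zar}, but this says nothing about the remaining
$b$, about existence, or about the flow. We know of no earlier treatment of the
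question for nonlinear operators. We show that rank one suffices for every
maximal monotone operator on $\R^n$. For each rank $k<n$ we also find, up to
the endpoint, the best exponents of continuity and of uniform convergence that
can be guaranteed.

The main tool is a covering lemma for all the approximately bimonotone parts of
$T$ simultaneously. Its model is the cap covering by which Ewald, Larman and
Rogers \cite{ELR} estimated the set of directions of segments on a convex
surface; see \cite{Zal,PZ,FPR} for refinements. From their work we borrow the
idea of choosing a maximal family of disjoint convex regions whose dilates
engulf all the others. Their argument packs caps of a convex body, whereas the
graph of $T$ has codimension $n$ and no potential. We use a different extremal
choice of the regions, and pack their images under a family of Minty
projections \cite{M}. The lifting $w_\mu$ below comes from the theory of convex
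representations \cite{F} and from the transportation formula of \cite{BSS}.

The following standard facts will be used
\cite[Lemme 2.4, Th\'{e}or\`{e}mes 2.3 and 3.1]{Bre}. The sum of a maximal
monotone operator and a monotone matrix is maximal monotone. A maximal monotone
operator $M$ is surjective if $M^{-1}$ is bounded on bounded sets. For
$x(0)\in\dom M$, the inclusion (\ref{flow}) has a unique Lipschitz solution
$x:[0,\infty)\to\dom M$, which satisfies it almost everywhere. The distance
between two solutions is nonincreasing, so the flow extends by continuity to
initial points in the closure of $\dom M$. We call all the resulting curves
trajectories.

Let us fix the notation. We write $Z=\R^n\times\R^n$, and $B$ for its closed
Euclidean unit ball. For $z=(x,x^*)$ and $z'=(y,y^*)$ put
\[
q(z)=\langle x^*,x\rangle,\qquad
[z,z']=\langle x^*,y\rangle+\langle y^*,x\rangle .
\]
Then $q(z-z')=q(z)+q(z')-[z,z']$ and $|[z,z']|\leq|z||z'|$. For $w=(z,s)$ and
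$w'=(z',s')$ in $Z\times\R$ put $\pr w=z$ and $\beta(w,w')=s+s'-[z,z']$. The
function $\beta$ is symmetric and affine in each variable, and
\begin{equation}
q(z-z')=\beta(w,w')-\tfrac12\beta(w,w)-\tfrac12\beta(w',w'). \label{qbeta}
\end{equation}

Let $T$ be maximal monotone. For a compactly supported probability measure
$\mu$ on $\gph T$, set $w_\mu=\int(z,q(z))\,d\mu(z)$. Thus $\pr w_\mu$ is the
barycenter of $\mu$, and
\[
\beta(w_\mu,w_\nu)=\iint q(z-z')\,d\mu(z)\,d\nu(z')\geq0 .
\]
A nonempty set $F\subseteq Z$ will be called an \emph{$\eps$-bimonotone part}
of $T$ if it is the set of barycenters of a family $\mathcal{F}$ of such
measures with $\beta(w_\mu,w_\nu)\leq\eps$ for all $\mu,\nu\in\mathcal{F}$.
Taking Dirac measures, we see that every nonempty $F\subseteq\gph T$ with
$q\leq\eps$ on $F-F$ is an example. If $F$ is an $\eps$-bimonotone part, then
so is its convex hull, and $|q|\leq\eps$ on $F-F$ by (\ref{qbeta}). For
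$r,s>0$, the change of variables
$(x,x^*)\mapsto((x-x_0)/r,(x^*-x_0^*)/s)$ turns $T$ into another maximal
monotone operator, and $\eps$-bimonotone parts into $\eps/(rs)$-bimonotone
parts.

Throughout, $1\leq k<n$, $S$ is a skew symmetric $n\times n$ matrix, $A$ is a
$k\times n$ matrix, and
\[
L=S+A^{\top}A,\qquad M=T+L .
\]
The measure of a set of pairs $(S,A)$ is its outer Lebesgue measure. The
letters $c,C$ denote positive constants which may change from line to line.

\section{The main result}

\begin{theorem}
\label{main}Let $T:\R^n\rightrightarrows\R^n$ be maximal monotone and
$1\leq k<n$. For almost every pair $(S,A)$, the inverse of $M=T+S+A^{\top}A$ is
single-valued and defined on all of $\R^n$, and for every $\theta>2n/k$ and
$R>0$ there is a constant $C$ such that:

(i) whenever $|b|,|b'|\leq R$,
\[
|M^{-1}(b)-M^{-1}(b')|\leq C|b-b'|^{1/(1+\theta)};
\]

(ii) whenever $|b|\leq R$, every trajectory of (\ref{flow}) with $|x(0)|\leq R$
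satisfies
\[
|x(t)-M^{-1}(b)|\leq Ct^{-1/\theta}\qquad(t>0).
\]
\end{theorem}

The proof rests on three lemmas. The first covers the $\eps$-bimonotone parts
of $T$, up to translation, by thin $n$-dimensional plates of bounded total
area. The second deduces that for most $(S,A)$ no such part contains an
approximate eigenvector of $M$ with imaginary eigenvalue. The third extracts
such an eigenvector from any slowly converging trajectory.

\begin{lemma}
\label{cover}Let $T$ be maximal monotone and $0<\eps\leq1$. There are finitely
many $n$-dimensional subspaces $V_l\subseteq Z$, ellipsoids $D_l\subseteq V_l$
centered at $0$, and numbers $\delta_l$, with
\[
\eps\leq\delta_l\leq C\sqrt{\eps},\qquad V_l\cap\delta_lB\subseteq D_l,\qquad
\sum_l\vol_n(D_l)\leq C,
\]
such that every $\eps$-bimonotone part $F\subseteq B$ of $T$ satisfies
$F-F\subseteq D_l+\delta_lB$ for some $l$. The constant $C$ depends only on $n$.
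\end{lemma}

\begin{proof}
Put $d=2n+1$ and $h=20\eps$. Let $\Gamma_0$ be the closed convex hull of all
$w_\mu$ with $\pr w_\mu\in B$ and $\beta(w_\mu,w_\mu)\leq\eps$. It is contained
in $B\times[-1,1]$, and we may assume that it is nonempty. Set
$\Sigma=\eps B\times[2\eps,3\eps]$ and $\Gamma=\Gamma_0+\Sigma$. If
$w,w'\in\Gamma_0$ are displaced by $(v,\sigma),(v',\sigma')\in\Sigma$, then
$\beta(w,w')$ changes by
\[
\sigma+\sigma'-[v,\pr w']-[\pr w,v']-[v,v']\in[0,9\eps].
\]
In particular, $\beta\geq0$ on $\Gamma\times\Gamma$. Call a compact convex set
$G\subseteq\Gamma$ \emph{small} if $\beta\leq h$ on $G\times G$.

Let $F\subseteq B$ be an $\eps$-bimonotone part, given by a family
$\mathcal{F}$. Let $\hat{F}$ be the sum of $\Sigma$ and the closed convex hull
of $\{w_\mu:\mu\in\mathcal{F}\}$. Then $\beta\leq h/2$ on
$\hat{F}\times\hat{F}$. By the Blaschke selection theorem, among the small sets
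containing $\hat{F}$ there is one, $G$, of largest volume. By John's theorem
\cite{J}, there are a point $p$ and an ellipsoid $E$ centered at $0$ with
$p+E\subseteq G\subseteq p+dE$. We fix one such triple $(G,p,E)$ for each $F$.
If $\ell$ is affine and nonnegative on $G$, then $|\ell-\ell(p)|\leq\ell(p)$ on
$p+E$. Hence
\begin{equation}
\ell\leq(d+1)\ell(p)\ \text{ on }G,\qquad
\ell\geq\tfrac12\ell(p)\ \text{ on }p+\tfrac12E. \label{harnack}
\end{equation}

\emph{Step 1: if two triples satisfy $\beta(p,p')\leq4h$, then
$G'-G'\subseteq C_1E$, where $C_1\geq d$ depends only on $n$.}
Applying (\ref{harnack}) in each variable gives $\beta\leq\kappa h$ on
$G\times G'$, where $\kappa=4(d+1)^2$. Let $\hat{F}$ be the set from which $G$
was obtained, and fix $f\in\hat{F}$. Given $w\in G'$, put $t=1/(4\kappa)$ and
$y=f+t(w-f)$. Every point $g$ of the set
$G_0=\hat{F}\cup\frac12(G+f)\subseteq G$ satisfies $\beta(f,g)\leq3h/4$.
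Therefore
\[
\beta(y,g)\leq\tfrac34h+t\kappa h=h,\qquad
\beta(y,y)\leq\tfrac12h+2t\kappa h=h .
\]
So the convex hull $H$ of $G_0\cup\{y\}$ is small. Since it contains $\hat{F}$,
we have $\vol H\leq\vol G\leq d^d\vol E$.

The convex set $2H-f$ contains $p+E$ and the point $2y-f=f+2t(w-f)$. Thus it
contains a cone of volume $c\,\|f+2t(w-f)-p\|_E\vol E$, where $\|\cdot\|_E$ is
the norm with unit ball $E$. It follows that $\|f+2t(w-f)-p\|_E\leq C$ for all
$w\in G'$. Taking differences proves the claim.

\emph{Step 2: the shape of $\pr E$.}
Let $a_1\geq\dots\geq a_{2n}$ be the semiaxes of the ellipsoid $\pr E$, and let
$V$ be the span of its first $n$ axes. From
$\Sigma-\Sigma\subseteq G-G\subseteq2dE$ we get $a_{2n}\geq\eps/d$. If
$v\in\pr E$, then $2v\in\pr(G-G)$, so $4q(v)\leq h$ by (\ref{qbeta}). The span
of the first $n+1$ axes contains a vector of the form $v=(x,x)$ with
$|v|=a_{n+1}$. This vector lies in $\pr E$ and has $q(v)=|v|^2/2$. Hence
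$a_{n+1}\leq\sqrt{h/2}$.

\emph{Step 3: if finitely many triples $(G_l,p_l,E_l)$ satisfy
$\beta(p_l,p_j)>4h$ for $l\neq j$, and $V_l$ are the corresponding subspaces,
then}
\begin{equation}
\sum_l\vol_n(V_l\cap\pr E_l)\leq C. \label{pack}
\end{equation}
Let $l\neq j$, $w\in p_l+\frac12E_l$ and $w'\in p_j+\frac12E_j$. By
(\ref{harnack}) we have $\beta(w,w')>h$, so $q(\pr w-\pr w')>0$ by
(\ref{qbeta}). For an $n\times n$ matrix $P$ with $\|P-I\|\leq1$, define
$\pi_P(x,x^*)=x^*+Px$. On the kernel of $\pi_P$ we have
$q=-\langle Px,x\rangle\leq0$. Consequently, the sets
$\pi_P(\pr(p_l+\frac12E_l))$ are pairwise disjoint. They lie in the ball of
radius $6$ of $\R^n$, so
\begin{equation}
\sum_l\Delta(P,V_l)\vol_n(V_l\cap\pr E_l)\leq C, \label{pack2}
\end{equation}
where $\Delta(P,V)$ is the factor by which $\pi_P$ multiplies volumes in $V$.

If the columns of the $2n\times n$ matrix $\binom{X}{X^*}$ are an orthonormal
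basis of $V$, then $\Delta(P,V)=|\det(X^*+PX)|$. The polynomial
$P\mapsto\det(X^*+PX)$ is not identically zero, because the block $X^*$ is
injective on $\ker X$, and $PX$ can be prescribed at will on a complement of
$\ker X$. Thus $\int_{\|P-I\|\leq1}\Delta(P,V)\,dP$ is a positive continuous
function of $V$. By compactness of the Grassmannian it has a positive lower
bound, and integrating (\ref{pack2}) gives (\ref{pack}).

\emph{Step 4: conclusion.}
Each term of (\ref{pack}) is at least $c\eps^n$ by Step 2. So among the
families considered in Step 3 there is one of largest cardinality. For this
family put $D_l=C_1(V_l\cap\pr E_l)$, and let $\delta_l$ be $C_1$ times the
$(n+1)$st semiaxis of $\pr E_l$. The three displayed properties follow from
Steps 2 and 3. Let $F\subseteq B$ be an $\eps$-bimonotone part, with triple
$(G',p',E')$. By maximality, $\beta(p_l,p')\leq4h$ for some $l$. Then Step 1
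gives $F-F\subseteq\pr(G'-G')\subseteq C_1\pr E_l\subseteq D_l+\delta_lB$.
\end{proof}

Next we define the pairs that have to be avoided. Let $K\geq1$,
$z_0=(x_0,x_0^*)\in Z$, $r>0$, $0<\gamma\leq1$, and let $m$ be a positive
integer. We denote by $\E_K(z_0,r,\gamma,m)$ the set of all $(S,A)$ with
$\|S\|,\|A\|\leq K$ for which there exist a $K\gamma r^2$-bimonotone part
\[
F\subseteq\{(x,x^*):|x-x_0|\leq Kr,\ |x^*-x_0^*|\leq Kmr\}
\]
of $T$, vectors $\zeta_j=(u_j,u_j^*)\in F-F$ $(j=1,2)$ and a number
$\lambda\in[m-1,m]$, such that the complex vectors $u=u_1+\ii u_2$ and
$u^*=u_1^*+\ii u_2^*$ satisfy
\[
|u|\geq r/K,\qquad|u^*+Lu-\ii\lambda u|\leq K\gamma r .
\]
This set increases with $K$, and it is contained in $\E_{K+1}(z_0',r,\gamma,m)$
whenever $|z_0-z_0'|\leq r$.

\begin{lemma}
\label{rare}If $\gamma m\leq1$, then the measure of $\E_K(z_0,r,\gamma,m)$ is
at most $C\gamma^{k/2}$ for $m=1$, and at most $Cm^{n-2}\gamma^k$ for $m\geq2$.
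The constant $C$ depends only on $n$ and $K$.
\end{lemma}

\begin{proof}
All constants in this proof, including those in $O(\cdot)$, depend only on $n$
and $K$. We may assume that $\gamma$ is smaller than any given such constant,
since otherwise the bounds are trivial. We may also take $F$ convex. Translate
$z_0$ to the origin, and divide $x$ by $2Kr$ and $x^*$ by $2Kmr$. Then $F$
becomes an $\eps$-bimonotone part, contained in $B$, of a fixed maximal
monotone operator, with $\eps=\gamma/m$. In the new variables,
\begin{equation}
c\leq|u|\leq C,\qquad|mu^*+Lu-\ii\lambda u|\leq\gamma. \label{eig}
\end{equation}

Since $|q|\leq\eps$ on the symmetric convex set $F-F$, the numbers
$q(\zeta_1)$, $q(\zeta_2)$ and $[\zeta_1,\zeta_2]$ are $O(\gamma/m)$. Extend
$\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. Then
\[
\operatorname{Re}\langle u^*,\bar{u}\rangle=q(\zeta_1)+q(\zeta_2),\qquad
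\langle u^*,u\rangle=q(\zeta_1)-q(\zeta_2)+\ii[\zeta_1,\zeta_2].
\]
Pair the vector in (\ref{eig}) first with $\bar{u}$, taking real parts, and
then with $u$. We obtain successively
\begin{equation}
|Au|\leq C\sqrt{\gamma},\qquad\lambda|\langle u,u\rangle|\leq C\gamma.
\label{two}
\end{equation}
There are two cases.

\begin{enumerate}
\item[(a)] $|\langle u,u\rangle|\geq|u|^2/2$. Then $\lambda\leq C\gamma$, so
$m=1$.

\item[(b)] $|\langle u,u\rangle|<|u|^2/2$. Since
$2|\operatorname{Re}(e^{\ii\phi}u)|^2=|u|^2+
\operatorname{Re}(e^{2\ii\phi}\langle u,u\rangle)$ for real $\phi$, we have
$|s_1u_1+s_2u_2|\geq c|s|$ for all $s\in\R^2$.
\end{enumerate}

Apply Lemma \ref{cover} to the rescaled operator. Fix an index $l$, drop it
from the notation, and consider only the pairs $(S,A)$ for which
$F-F\subseteq D+\delta B$. Note that $\gamma/m\leq\delta\leq C\sqrt{\gamma/m}$,
so that $\delta\leq C\sqrt{\gamma}$ and $\delta\leq C/m$. Replace each
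$\zeta_j$ by a point of $D$ at distance at most $\delta$ from it. The lower
bounds in (\ref{eig}) and (b) and the bound for $|Au|$ in (\ref{two}) persist,
with new constants. The second relation of (\ref{eig}) becomes
\begin{equation}
mu_1^*+Lu_1=-\lambda u_2+O(m\delta),\qquad
mu_2^*+Lu_2=\lambda u_1+O(m\delta). \label{eig2}
\end{equation}

\emph{Case (a).} Choose $j$ with $|u_j|\geq c$. Consider the vectors
$\xi=(v,v^*)=s\zeta_j+e$, where $\frac12\leq s\leq1$, and $e\in V$ is
orthogonal to $\zeta_j$ with $|e|\leq\delta$. They fill a subset of $V$ of
volume at least $c\delta^{n-1}$, and each of them satisfies
\begin{gather}
\xi\in2D,\qquad|v|\geq c,\label{a1}\\
|Av|\leq C\sqrt{\gamma},\qquad|v^*+Lv|\leq C\delta. \label{a2}
\end{gather}

Conversely, fix any $\xi$ satisfying (\ref{a1}), and use an orthonormal basis
of $\R^n$ which starts with $v/|v|$. Condition (\ref{a2}) confines the first
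column of $A$ to a ball of radius $C\sqrt{\gamma}$. For each $A$, it confines
the $n-1$ free entries of the first column of $S$ to a ball of radius
$C\delta$. So the pairs with $\|S\|,\|A\|\leq K$ which satisfy (\ref{a2}) have
measure at most $C\gamma^{k/2}\delta^{n-1}$. Apply Fubini's theorem to the
closed set of all $(\xi,S,A)$ satisfying these conditions. It shows that the
pairs which fall under case (a) have measure at most
\[
\frac{C\vol_n(D)\,\gamma^{k/2}\delta^{n-1}}{\delta^{n-1}}
=C\vol_n(D)\,\gamma^{k/2}.
\]

\emph{Case (b).} Let $J(v,v^*)=(-v^*,v)$. Dividing (\ref{eig2}) by $m$ gives
$J\zeta_1=\zeta_2+O(1/m)$, and hence $J\zeta_2=-\zeta_1+O(1/m)$. Consider the
pairs of vectors $\xi_j=(v_j,v_j^*)$ given by
\[
\xi_1=s_1\zeta_1+s_2\zeta_2+e_1,\qquad
\xi_2=(t_1-s_2)\zeta_1+(t_2+s_1)\zeta_2+e_2 .
\]
Here $s,t\in\R^2$, $\frac12\leq|s|\leq1$, $|t|\leq1/(4m)$, and $e_j\in V$ is
orthogonal to $\zeta_1,\zeta_2$ with $|e_j|\leq\delta$. These pairs fill a
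subset of $V\times V$ of volume at least $cm^{-2}\delta^{2n-4}$. The $2\times2$
matrix of coefficients has singular values at least $1/4$. In particular, $u_1$
and $u_2$ lie within $O(\delta)$ of $\spn\{v_1,v_2\}$. Using (\ref{eig2}) and
$\lambda\leq m$, we see that each of these pairs satisfies
\begin{gather}
\xi_1\in3D,\qquad|\xi_2-J\xi_1|\leq C/m,\qquad
|\sigma_1v_1+\sigma_2v_2|\geq c|\sigma|\quad(\sigma\in\R^2),\label{b1}\\
|Av_j|\leq C\sqrt{\gamma},\qquad
\dist\bigl(mv_j^*+Lv_j,\spn\{v_1,v_2\}\bigr)\leq Cm\delta\quad(j=1,2).
\label{b2}
\end{gather}

The subset of $V\times V$ defined by (\ref{b1}) has volume at most
$C\vol_n(D)\,m^{-n}$. Fix a point of it, and use an orthonormal basis of $\R^n$
whose first two vectors span the same plane as $v_1,v_2$. Condition (\ref{b2})
confines the first two columns of $A$ to balls of radius $C\sqrt{\gamma}$. For
each $A$, it confines the $2n-4$ entries of the lower left $(n-2)\times2$ block
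of $S$ to a ball of radius $Cm\delta$. By Fubini's theorem, the pairs which
fall under case (b) have measure at most
\[
\frac{C\vol_n(D)\,m^{-n}\,\gamma^k(m\delta)^{2n-4}}{m^{-2}\delta^{2n-4}}
=C\vol_n(D)\,m^{n-2}\gamma^k .
\]
Summing over $l$ completes the proof.
\end{proof}

The last lemma may be viewed as an approximate version, along a trajectory, of
the reduction in \cite{H}: we pass to a subspace on which the motion is well
spread, and find a skew symmetric matrix there.

\begin{lemma}
\label{slow}There is $K_0\geq1$, depending only on $n$, $\|S\|$ and $\|A\|$,
with the following properties. Let $b\in M(\bar{x})$,
$\bar{z}=(\bar{x},b-L\bar{x})$, $r>0$ and $0<\gamma\leq1$.

(i) If $b'\in M(y)$, $r\leq|y-\bar{x}|\leq2r$ and $|b'-b|\leq\gamma r$, then
$(S,A)\in\E_{K_0}(\bar{z},r,\gamma,1)$.

(ii) Suppose that a Lipschitz solution of (\ref{flow}) satisfies
$r\leq|x(t)-\bar{x}|\leq2r$ on an interval of length $1/\gamma$, and let
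$\sigma$ be the mean value of $|x'|$ on this interval. Then
$(S,A)\in\E_{K_0}(\bar{z},r,\gamma,m)$ for some $m\leq1+4n^2\sigma/r$.
\end{lemma}

\begin{proof}
After the change of variables $z\mapsto(z-\bar{z})/r$, which replaces $\sigma$
by $\sigma/r$, we may assume that $\bar{z}=0$, $b=0$ and $r=1$. In particular,
$0\in\gph T$.

(i) The point $z=(y,b'-Ly)$ belongs to $\gph T$, and
$q(z)\leq\langle b',y\rangle\leq2\gamma$. Take $F=\{0,z\}$, $\zeta_1=z$,
$\zeta_2=0$ and $\lambda=0$.

(ii) Let the interval be $[0,\tau]$, where $\tau=1/\gamma$. The point
$z(t)=(x(t),-x'(t)-Lx(t))$ belongs to $\gph T$ for almost all $t$. For
$0\leq s\leq\tau$ we have, almost everywhere,
\[
\tfrac12\tfrac{d}{dt}|x(t)|^2=-q(z(t))-|Ax(t)|^2,\qquad
\tfrac12\tfrac{d}{dt}|x(t+s)-x(t)|^2\leq-q(z(t+s)-z(t)).
\]
Since $|x|\leq2$, integration gives
\begin{equation}
\int_0^\tau\bigl(q(z)+|Ax|^2\bigr)dt\leq2,\qquad
\int_0^\tau\!\!\int_0^\tau q(z(s)-z(t))\,ds\,dt\leq16\tau. \label{energy}
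\end{equation}

Let $\varphi(t)=2\gamma\sin^2(\pi\gamma t)$. This is a probability density on
$[0,\tau]$ which vanishes at the endpoints, with $\varphi\leq2\gamma$ and
$\int|\varphi'|=4\gamma$. Define
\[
Q=\int\varphi\,xx^{\top}dt,\qquad N=-\int\varphi\,x'x^{\top}dt,\qquad
\zeta(e)=(Qe,Ne-LQe),
\]
and $p=\frac12\int\varphi z\,dt$. Then $\|Q\|\leq4$ and $\|N\|\leq4\sigma$.
Integration by parts shows that $|p|\leq C$ and $\|N+N^{\top}\|\leq16\gamma$.

For $e\in\R^n$ with $|e|\leq\frac12$, take the image under $t\mapsto z(t)$ of
the measure $\frac12(1+\langle x(t),e\rangle)\varphi(t)\,dt$, whose density
lies between $0$ and $\varphi$. Complete it to a probability measure $\mu_e$ by
placing the missing mass at $0$. The barycenter of $\mu_e$ is
$p+\frac12\zeta(e)$. By (\ref{energy}) and the monotonicity of $T$,
\[
\beta(w_{\mu_e},w_{\mu_{e'}})\leq4\gamma^2\cdot16\tau+2\cdot2\gamma\cdot2
=72\gamma .
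\]
So these barycenters form a $72\gamma$-bimonotone part of $T$. In particular,
\[
q(\zeta(e))=\langle Ne,Qe\rangle-|AQe|^2
\]
has absolute value at most $72\gamma$. Also,
$|AQe|^2\leq\int\varphi|Ax|^2dt\leq4\gamma$. Put $N_0=\frac12(N-N^{\top})$, so
that $\|N-N_0\|\leq8\gamma$. The symmetric matrix $QN_0-N_0Q$ has quadratic
form $2\langle N_0e,Qe\rangle$, and we conclude that
\begin{equation}
\|QN_0-N_0Q\|\leq C\gamma. \label{comm}
\end{equation}

Let $\alpha_1\geq\dots\geq\alpha_n\geq0$ be the eigenvalues of $Q$, and put
$\alpha_{n+1}=0$. Since $|x|\geq1$, the trace of $Q$ is at least $1$. Hence
$\alpha_l-\alpha_{l+1}\geq1/n^2$ for some $l\leq n$. Let $Y$ be the span of the
first $l$ eigenvectors, and $\Pi$ the orthogonal projection onto $Y$. In an
orthonormal eigenbasis of $Q$, the entries of $QN_0-N_0Q$ are
$(\alpha_i-\alpha_j)(N_0)_{ij}$. Thus (\ref{comm}) gives
$\|(I-\Pi)N_0\Pi\|\leq C\gamma$.

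On $Y$, the operator $Q$ is at least $1/n^2$, and $Q^{-1/2}\Pi N_0Q^{-1/2}$ is
skew symmetric. So there are $\lambda\geq0$ and $e=e_1+\ii e_2$, with
$e_1,e_2\in Y$ and $|e|=\frac12$, such that $\Pi N_0e=\ii\lambda Qe$. Here
$\lambda\leq n^2\|N_0\|\leq4n^2\sigma$. Set $m=\lfloor\lambda\rfloor+1$ and
$\zeta_j=\zeta(e_j)$. Then $u=Qe$ satisfies $1/(2n^2)\leq|u|\leq2$, and
\[
|u^*+Lu-\ii\lambda u|=|Ne-\Pi N_0e|\leq C\gamma .
\]
In particular, $|u^*|\leq Cm$. The set
$F=\{p\pm\frac12\zeta_1,\,p\pm\frac12\zeta_2\}$ has all the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Call $r$ dyadic if $r=2^j$ with $j\in\mathbb{Z}$. Fix an integer $K\geq1$, a
rational $\theta>2n/k$, and $0<\eta\leq K^{-\theta}$. Let
$\mathcal{U}(K,\theta,\eta)$ be the union of the sets
\[
\E_K(z,r,\eta r^\theta,m),\qquad z\in\gph T\cap KB,\quad r\leq K
\text{ dyadic},\quad1\leq m\leq K/r .
\]
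For all these sets $\eta r^\theta m\leq1$. By monotonicity, the map
$(x,x^*)\mapsto x+x^*$ does not decrease distances on $\gph T$. Hence
$\gph T\cap KB$ has an $r$-net with at most $Cr^{-n}$ points. Applying Lemma
\ref{rare} at the points of these nets, with $K+1$ in place of $K$, we find
that $\mathcal{U}(K,\theta,\eta)$ has measure at most
\[
C\sum_{r\leq K\text{ dyadic}}r^{-n}
\Bigl((\eta r^\theta)^{k/2}+r^{1-n}(\eta r^\theta)^k\Bigr)\leq C\eta^{k/2}.
\]
The series converges because $\theta k>2n$, and $C$ does not depend on $\eta$.
Therefore almost every pair $(S,A)$ has the following property:

\begin{enumerate}
\item[(P1)] for every integer $K\geq1$ and every rational $\theta>2n/k$, there
is $\eta\in(0,K^{-\theta}]$ with $(S,A)\notin\mathcal{U}(K,\theta,\eta)$.
\end{enumerate}

Fix also a point $z_1=(x_1,x_1^*)\in\gph T$. By Lemma \ref{rare} and the
Borel--Cantelli lemma, almost every pair satisfies:

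\begin{enumerate}
\item[(P2)] for every integer $K\geq1$, we have
$(S,A)\notin\E_K(z_1,2^j,2^{-j/2},1)$ for all large $j$.
\end{enumerate}

Let $(S,A)$ have both properties, and let $R>0$. Put
$b_1=x_1^*+Lx_1\in M(x_1)$. Suppose that $b'\in M(y)$, $|b'|\leq R$ and
$2^j\leq|y-x_1|\leq2^{j+1}$. If $j$ is large, then
$|b'-b_1|\leq2^{-j/2}2^j$, and Lemma \ref{slow}(i) contradicts (P2). Thus
$M^{-1}$ is bounded on bounded sets, and $M$ is surjective.

In view of this boundedness, it is enough to prove the estimates for rational
$\theta$. We choose an integer $K\geq K_0$ which is large in terms of $T$, $S$,
$A$ and $R$, and take $\eta$ from (P1).

(i) Let $b\in M(\bar{x})$ and $b'\in M(y)$, with $|b|,|b'|\leq R$ and
$y\neq\bar{x}$. Choose a dyadic $r$ with $r\leq|y-\bar{x}|\leq2r$. As $K$ is
large, we have $r\leq K$ and $(\bar{x},b-L\bar{x})\in KB$. By (P1) and Lemma
\ref{slow}(i),
\[
|b'-b|>\eta r^{1+\theta}\geq\eta\bigl(|y-\bar{x}|/2\bigr)^{1+\theta}.
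\]
This shows that $M^{-1}$ is single-valued and proves (i).

(ii) By continuity we may assume that $x(0)\in\dom T$, so that $x(\cdot)$ is
Lipschitz. Put $\bar{x}=M^{-1}(b)$. The function $|x(t)-\bar{x}|$ is
nonincreasing, so it is bounded in terms of $T$, $S$, $A$ and $R$.

We first bound the mean speed. Fix finitely many $(y_j,y_j^*)\in\gph M$ such
that the convex hull of the $y_j$ contains a closed ball of the affine hull of
$\dom T$, with center $y_0$ and radius $\rho>0$. By monotonicity,
\[
\langle x',x-y_j\rangle\leq\langle b-y_j^*,x-y_j\rangle\leq C
\]
almost everywhere. The bound $\langle x',x-y\rangle\leq C$ then holds for all
$y$ in the ball. Since $x'$ is parallel to the affine hull of $\dom T$, this
means that $\langle x',x-y_0\rangle+\rho|x'|\leq C$. The first term is the
derivative of the bounded function $\frac12|x-y_0|^2$. So the mean value of
$|x'|$ on any interval of length at least $1$ is at most a constant $\sigma_0$
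depending only on $T$, $S$, $A$ and $R$.

Suppose that $r$ is dyadic and that $r\leq|x(t)-\bar{x}|\leq2r$ on an interval
of length $1/(\eta r^\theta)$. As $K$ is large, $r+4n^2\sigma_0\leq K$; in
particular, the length is at least $1$. Lemma \ref{slow}(ii) now gives
$(S,A)\in\mathcal{U}(K,\theta,\eta)$, contrary to the choice of $\eta$. Thus no
such interval exists. If $x(t)\neq\bar{x}$, choose a dyadic $r$ with
$r\leq|x(t)-\bar{x}|\leq2r$. Adding up the times spent at this scale and at the
larger ones, we get
\[
t\leq\sum_{j\geq0}\frac{1}{\eta(2^jr)^\theta}\leq\frac{2}{\eta r^\theta}.
\]
Hence $|x(t)-\bar{x}|\leq2r\leq2(2/\eta)^{1/\theta}t^{-1/\theta}$.
\end{proof}

Remarks:

\begin{enumerate}
\item The exceptional null set does not depend on $b$, and $S$ and $A$ can be
taken arbitrarily small. But neither matrix can be fixed before $T$ is known.
Given $S$, the choice $T=-S$ gives $M=A^{\top}A$, which is not injective. Given
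$A$, let $T$ be the normal cone operator of a line $\Lambda\subseteq\ker A$
through the origin. Then $0\in M(x)$ for all $x\in\Lambda$, whatever $S$ is.
With $A=0$, the same example shows that rank zero is not enough.

\item The regularized operator need not be strictly monotone, or even
paramonotone. For $T=0$, the operator $M$ is bimonotone on $\ker A$, which has
dimension at least $n-k$. If $M$ were paramonotone, it would be constant there
(compare \cite{CCMP,H}), and so it could not be injective.

\item The set $D_l+\delta_lB$ in Lemma \ref{cover} can be covered by
$C\vol_n(D_l)\delta_l^{-n}$ balls of radius $\delta_l$. Letting $\eps\to0$, we
see that
\[
\{z-z':z,z'\in\gph T\cap B,\ q(z-z')=0\}
\]
has $n$-dimensional Hausdorff measure bounded in terms of $n$ alone. The zero
operator shows that the dimension $n$ cannot be lowered. This is a counterpart,
for monotone operators, of the theorem of \cite{ELR} on directions of segments.
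\end{enumerate}

For variational inequalities, the case $k=1$ reads as follows.

\begin{corollary}
Let $n\geq2$, let $X\subseteq\R^n$ be nonempty, closed and convex, and let
$\Phi:X\to\R^n$ be continuous and monotone. For almost every pair of a skew
symmetric matrix $S$ and a vector $a\in\R^n$, the problem
\[
x\in X,\qquad\langle\Phi(x)+Sx+\langle a,x\rangle a-b,\,y-x\rangle\geq0
\quad\text{for all }y\in X
\]
has exactly one solution for every $b\in\R^n$. The solution is a locally
H\"{o}lder function of $b$ with every exponent below $1/(2n+1)$.
\end{corollary}

\begin{proof}
The sum of $\Phi$ and the normal cone operator of $X$ is maximal monotone
\cite[Theorem 3]{R}. Apply Theorem \ref{main} to it, with $A=a^{\top}$.
\end{proof}

Finally, the threshold $2n/k$ cannot be lowered, even if $T$ is a
subdifferential and the pair $(S,A)$ is chosen at will. We leave open the
endpoint $\theta=2n/k$.

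\begin{proposition}
Let $1\leq k<n$. There is a Lipschitz convex function $f:\R^n\to\R$ with the
following property. For $T=\partial f$, every pair $(S,A)$ and every
$0<\theta<2n/k$, both estimates of Theorem \ref{main} fail when $R$ is large,
whatever the constant $C$. (If $M^{-1}$ is multivalued, the estimates are
understood as required of all its values.)
\end{proposition}

\begin{proof}
Choose disjoint cubes of sides $j^{-2}$, $j\geq1$, in a bounded subset of
$\R^n$. Divide the $j$th cube into $2^{jn}$ equal subcubes. To the center $p$
of each of them assign the number $r_p=j^{-2}2^{-j}/6$ and a unit vector
$u_p\in\R^{k+1}\times\{0\}$. We do this so that, for each $j$, these $2^{jn}$
vectors form a $C2^{-jn/k}$-net of the unit sphere of $\R^{k+1}\times\{0\}$.
Any two distinct centers satisfy $|p-p'|\geq3(r_p+r_{p'})$.

Let $f$ be the supremum of the affine functions
\[
\ell_{p,w}(x)=\tfrac12|p|^2+\langle p+w,x-p\rangle,\qquad
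w\perp u_p,\quad|w|\leq r_p,
\]
taken over all centers $p$. It is convex and Lipschitz. Let $x=p+su_p$ with
$|s|\leq r_p$. Then $\ell_{p,w}(x)$ does not depend on $w$, and for $p'\neq p$,
\[
\ell_{p',w'}(x)-\ell_{p,w}(x)\leq
-\tfrac12|p-p'|^2+(r_p+r_{p'})|p-p'|+r_pr_{p'}<0 .
\]
Hence $p+w\in\partial f(p+su_p)$ for all admissible $s$ and $w$.

Now fix $(S,A)$. The kernel of $A$ meets the unit sphere of
$\R^{k+1}\times\{0\}$. So for every $j$ there is a center $p$ in the $j$th cube
with
\[
g:=|Au_p|^2\leq C2^{-2jn/k}.
\]
Since $\langle Lu_p,u_p\rangle=g$, we have $Lu_p=gu_p+v$, where $v\perp u_p$
and $|v|\leq\|L\|$. Put $b=p+Lp$ and $s_j=r_p/(1+\|L\|)$. Taking $w=-sv$, we
obtain
\[
b+sgu_p\in M(p+su_p)\qquad(0\leq s\leq s_j).
\]
In particular $b\in M(p)$, and $x(t)=p+s_je^{-gt}u_p$ solves (\ref{flow}). All
these data are bounded independently of $j$.

Estimate (i) would give $s_j^{1+\theta}\leq Cs_jg$. Estimate (ii), at the time
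$t=2^{2jn/k}$, would give $s_j^\theta\leq C/t$, because $gt\leq C$. In either
case $s_j^\theta\leq C2^{-2jn/k}$ for all $j$. As $s_j=cj^{-2}2^{-j}$, this is
impossible for $\theta<2n/k$.
\end{proof}

\end{document}
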